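# Sharp Thresholds for Change Point Detection in Reduced Rank High Dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which change points can be found in a Vector Autoregressive (VAR) model with low rank plus sparse transition matrices, when the sample size $T$ is proportional to the dimension $p$. The low-rank parts form an arbitrary sequence of bounded rank with a common random orientation. Existing localization bounds are of order $T$ in this regime. We split the low-rank part into irreducible components and attach to each an index $\Lambda$, which depends on its whole history and on the sparse part. A change that affects only components with $\Lambda<1$ cannot be detected consistently, and no estimator locates it within $o(T)$. A change in a component with $\Lambda>1$, or in the sparse part, is located with error $O_P(1)$ by a polynomial-time rolling window algorithm. The optimal error therefore falls from order $T$ to order one at an exact threshold, with no computational gap. Closed forms of the index show that the threshold is not a function of jump size and spacing, and that a sparse component can reveal a low-rank change that would otherwise be undetectable.

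## 1 Introduction

Large panels of economic or neural time series often combine a few pervasive lead-lag effects with a sparse network of direct ones. VAR models with low rank plus sparse transition matrices describe both (Basu et al., 2019). Change points have been studied for sparse VAR models by Wang et al. (2019) and Safikhani and Shojaie (2022), and for a constant low-rank part by Bai et al. (2020).

Our starting point is Bai, Safikhani and Michailidis (2021), who allow both parts to change. For rank $r$, sparsity $d$, spacing $\Delta_T$ and jump size $v$, they assume
$$\Delta_Tv^2\ge C_0\{d\log(p\vee T)+r(p\vee\log T)\},$$
and they bound the localization error by a multiple of the right side divided by $v^2$. They ask when the dimension can be removed from this bound, and discuss at length how the two parts interact in making a change detectable. For purely low-rank models, Enikeeva et al. (2023) give upper and lower bounds on the testing rate.

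These results place the boundary for a low-rank change of fixed size at $T\asymp p$. They do not say what happens there, because their constants are not sharp and the error bound is as large as the sample. We solve the problem in this regime, for low-rank parts of bounded rank and random orientation. We classify every change point as *visible* or *invisible*. Theorem 1 shows that no method finds the invisible ones. Theorem 2 shows that one algorithm finds all the visible ones, with bounded error.

The closest sharp results concern spiked random matrices. Baik et al. (2005) found the threshold for principal components. Onatski et al. (2013) and El Alaoui and Jordan (2018) proved matching contiguity results against white noise. Li et al. (2017) found the threshold for one particular statistic, the lag-one autocovariance of a factor model with white noise, and Lyu and Yuan (2025) obtain rates for temporally weighted principal components. To our knowledge, no exact information-theoretic threshold has been published for change points in a low rank plus sparse VAR model.

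Four technical issues have to be resolved.

(i) The regressors are past responses filtered through the sparse matrices, so the data have neither independent columns nor rotational symmetry. We write the log-likelihood as a quadratic form in the unknown orientation. Causality then gives an explicit solution of the associated Dyson equation, whatever the sparse part is. The index $\Lambda$ measures the stability of this solution.

(ii) The lower bound must reach $\Lambda=1$ in the presence of other, stronger components. We obtain it from a stopping time argument that needs spectral information under the null hypothesis only.

(iii) Above the threshold there is no tractable equation for outlying eigenvalues. We integrate by parts in the posterior instead, and show that the true orientation must put positive mass on the eigenvalues near zero.

(iv) This gives one weakly informative direction, which need not be a direction that changes. We use irreducibility to move it to one that does.

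Several ideas are borrowed. Comparison with free probability is due to Bandeira et al. (2023), and was applied to spiked models by Bandeira et al. (2024). The factorization in Lemma 2 follows Lehner (1999). Our quadratic form plays the role of the Bethe Hessian of Saade et al. (2014), and (iii) resembles condensation in the spherical model of Kosterlitz et al. (1976). Thresholds given by the norm of a positive map also arise in multi-index models (Troiani et al., 2025). The rolling windows follow Bai et al. (2021), and projecting on an independently estimated direction follows Wang et al. (2021).

Section 2 formulates the model, defines the index and states the lower bound. Section 3 presents the algorithm, Section 4 evaluates the index, and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The transpose of $A$ is $A'$ and its adjoint is $A^\dagger$. For a $p\times p$ matrix, $\langle R\rangle=p^{-1}\operatorname{tr}R$. Positive constants $c$, $C$ and $\rho<1$ do not depend on $T$ and may change between lines. "Whp" means with probability tending to one.

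## 2 Model Formulation and the Detection Threshold

Let $0=\tau_0<\tau_1<\dots<\tau_{m+1}=T$. We observe $X_0=0$ and
$$X_t=A_jX_{t-1}+\epsilon_t\quad(\tau_{j-1}<t\le\tau_j),\qquad A_j=S_j+L_j,\qquad L_j=WB_jW'. \tag{1}$$
The $\epsilon_t$ are independent $N(0,I_p)$ vectors and the $S_j$ are deterministic. The integers $m,k$ and the $k\times k$ matrices $B_j$ are fixed and arbitrary. The frame $W$ is uniform among $p\times k$ matrices with orthonormal columns, independently of the noise.

**Remark 1.** Equivalently, we take any low-rank matrices of fixed shape and rotate all of them by one random orthogonal matrix. Factors may appear, vanish, recur, change strength or change loadings. The random orientation replaces the usual spikiness condition, and it is also how Bai et al. (2021) generate their simulations.

If a subspace is invariant under all the $B_j$ and $B_j'$, so is its orthogonal complement. After a change of basis we may therefore write
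$$B_j=\operatorname{diag}(B_j^1,B_j^2,\dots),\qquad W=(W^1,W^2,\dots),$$
where, for each $l$, the matrices $B_j^l,B_j^{l\prime}$ ($1\le j\le m+1$) have no common proper nonzero invariant subspace. We call $(W^lB_j^lW^{l\prime})_j$ the $l$-th *component*.

### 2.1 The Detection Index

Consider a *background* $(S_{(t)})_{t\le T}$ of $p\times p$ matrices and a *profile* $(B_{(t)})_{t\le T}$ of $k\times k$ matrices. Let $F$ be the $T\times T$ array of $p\times p$ blocks
$$F_{ts}=S_{(t-1)}\cdots S_{(s+1)}\quad(s<t),\qquad F_{ts}=0\quad(s\ge t),$$
where an empty product is $I_p$. With $Z_t=X_t-S_{(t)}X_{t-1}$, we have $X_{t-1}=\sum_sF_{ts}Z_s$.

Let $Y=(Y_{ab})_{a,b\le k}$ be a $kp\times kp$ matrix with $p\times p$ blocks. For a $p\times p$ matrix $R$, let $Y[R]$ be the $k\times k$ matrix with entries $\langle Y_{ab}R'\rangle$. We apply this operation to arrays block by block. In particular, $I[F]$ has blocks $\langle F_{ts}\rangle I_k$. Define the $kT\times kT$ matrices
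$$\mathbf B=\operatorname{diag}(B_{(t)}),\qquad E=I-\mathbf B\,I[F],\qquad D=E^{-1}\mathbf B,\qquad K=D\,I[FF']\,D'.$$
The matrix $K$ is the limiting covariance of the factors $B_{(t)}W'X_{t-1}$. Put $y_0=Y[I_{pT}]$, $y_1=D\,Y[F]$ and $y_2=D\,Y[FF']D'$. The *index* of the pair is
$$\Lambda=\max_{Y=Y',\ \|Y\|_F=1}q(Y),\qquad q(Y)=\operatorname{tr}(Ky_0Ky_0)+4\operatorname{tr}(Ky_0y_1)+2\operatorname{tr}(y_0y_2). \tag{2}$$
We write $\Lambda_l$ for the index obtained with $S_{(t)}=S_j$ and $B_{(t)}=B^l_j$ on segment $j$. It is deterministic.

### 2.2 Theoretical Properties

The assumptions involve one constant $\delta\in(0,1)$.

**(H1)** $\delta\le T/p\le1/\delta$, and $\tau_j-\tau_{j-1}\ge\delta T$ for all $j$.

**(H2)** Whp, $\|A^h\|\le\delta^{-1}(1-\delta)^h$ for all $h\ge0$ and all matrices $A=S_j+\sum_{l\in\mathcal L}W^lB_j^lW^{l\prime}$, where $\mathcal L$ is any set of components.

**(H3)** $|\Lambda_l-1|\ge\delta$ for every $l$.

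**(H4)** Each row and column of $S_j$ has at most $p^{1/4}$ nonzero entries. Either $S_{j+1}=S_j$, or some row of $S_{j+1}-S_j$ has norm at least $\delta$.

Assumption H2 is a stability condition, which holds for instance if $\|S_j\|+\|B_j\|\le1-\delta$. Assumption H3 excludes the critical case. We suppose that the same alternatives in H3 and H4 hold for all $T$.

**Definition 1.** Component $l$ is *supercritical* if $\Lambda_l>1$, and *subcritical* otherwise. The change point $\tau_j$ is *visible* if $S_{j+1}\ne S_j$, or if $B^l_{j+1}\ne B^l_j$ for some supercritical $l$. Otherwise it is *invisible*.

Let $\mathbb P$ be the law of the data, averaged over $W$. Let $\mathbb P^\circ$ be the corresponding law when all subcritical components are deleted from (1). The change points of $\mathbb P^\circ$ are exactly the visible ones.

**Theorem 1.** *Suppose H1–H3 hold. Then $\mathbb P$ is contiguous to $\mathbb P^\circ$. If $\tau_j$ is invisible, the following hold.*

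*(a) Any test for a change at $\tau_j$ whose level under $\mathbb P^\circ$ tends to zero has power tending to zero.*

*(b) Let $\mathbb P_\tau$ be the law with $\tau_j$ moved to $\tau$. There is $c>0$ such that, for every estimator $\hat\tau$ and every $r_T=o(T)$,*
$$\min_{|\tau-\tau_j|\le cT}\mathbb P_\tau\big(|\hat\tau-\tau|\le r_T\big)\to0 .$$

*This remains true if all the $S_i$ and $B_i$, the other change points, and the frames of the supercritical components are known.*

## 3 A Rolling Window Algorithm and its Asymptotic Properties

The algorithm uses $k$, for which an upper bound suffices, and tuning constants $\bar r,d,N,\zeta,\varepsilon,\nu$. Cut the sample into consecutive blocks $\mathcal I_1,\dots,\mathcal I_N$ of length $n=\lfloor T/N\rfloor$. Write $\mathbf x_t=(X_t',X_{t-1}')'$ and
$$\hat\Gamma_b=\frac1n\sum_{t\in\mathcal I_b}X_{t-1}X_{t-1}',\qquad \hat R_b=\frac1n\sum_{t\in\mathcal I_b}X_tX_{t-1}',\qquad \hat\Sigma_b=\frac1n\sum_{t\in\mathcal I_b}\mathbf x_t\mathbf x_t'.$$
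As in Han et al. (2015), minimize $\|S\|_1$ subject to $\|\hat R_b-S\hat\Gamma_b\|_\infty\le p^{-1/2}\log p$. Let $\hat S_b$ be the solution with its entries of magnitude below $p^{-1/3}$ set to zero. Let $\mathcal G$ be a finite $\nu$-net, containing $0$, of the $k\times k$ matrices of norm at most $\bar r$.

For each $i=4,\dots,N-3$, call the blocks with $|b-i|\ge5$ *training blocks*, and carry out three steps.

**Step 1 (spectral seeds).** A *template* consists of a matrix $M\in\mathcal G$ and a matrix $B^{[b]}\in\mathcal G$ for each training block. It defines a symmetric $kp\times kp$ matrix $\hat{\mathcal P}$ through
$$v'\hat{\mathcal P}v=\operatorname{tr}(MV'V)+\frac1p\sum_b\sum_{t\in\mathcal I_b}\Big\{|B^{[b]}V'X_{t-1}|^2-2(X_t-\hat S_bX_{t-1})'VB^{[b]}V'X_{t-1}\Big\}, \tag{3}$$
where $V\in\mathbb R^{p\times k}$ and $v=\operatorname{vec}V$. Reshape the eigenvectors of its $\lfloor\varepsilon p\rfloor$ smallest eigenvalues into $p\times k$ matrices. The span of their columns is the *seed* of the template. Also split the $p$ coordinates into $O(1/\varepsilon)$ groups of size at most $\varepsilon p$, and count each of these coordinate subspaces as a seed.

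**Step 2 (choice of direction).** For each seed, let $\mathcal V$ be the span of its images under all products of at most $d$ of the matrices $\hat\Gamma_b,\hat R_b,\hat R_b',\hat S_b,\hat S_b'$ from training blocks. Over all seeds and all unit vectors $h\in\mathcal V\times\mathcal V$, let $\hat h$ maximize $|h'(\hat\Sigma_{i+3}-\hat\Sigma_{i-3})h|$.

**Step 3 (location and screening).** On the window $\mathcal I_{i-1}\cup\mathcal I_i\cup\mathcal I_{i+1}$, let $\xi_t=(\hat h'\mathbf x_t)^2$, with window average $\bar\xi$. Put $\mathrm{CS}(u)=\sum_{t\le u}(\xi_t-\bar\xi)$, summing within the window. Retain the maximizer of $|\mathrm{CS}|$ if the maximum is at least $\zeta n$.

Finally, scan the retained candidates from left to right, and discard any that lies within $n$ of one already kept. Call the output $\hat\tau_1<\dots<\hat\tau_{\hat m}$.

We need one measure of jump size. For each visible $\tau_j$ with $S_{j+1}=S_j$, fix a supercritical $l$ with $B_{j+1}^l\ne B_j^l$. Let $\omega$ range over products of fewer than $k$ of the matrices $B_i^l,B_i^{l\prime}$, including the empty product. By irreducibility, the vectors $\omega x$ span the whole space whenever $x\ne0$. Hence there is $\beta>0$ such that, for all these $j$,
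$$\max_\omega|(B^l_{j+1}-B^l_j)'\omega x|\ge\beta|x|\qquad\text{for all }x. \tag{4}$$

**Theorem 2.** *Suppose H1–H4 hold, and let $\tau_{j_1}<\dots<\tau_{j_{m_0}}$ be the visible change points. There are tuning constants, depending only on $(\delta,k,\beta)$, such that $\mathbb P(\hat m=m_0)\to1$ and, for every $x>0$,*
$$\limsup_{T\to\infty}\ \mathbb P\Big(\hat m=m_0,\ \max_{r\le m_0}|\hat\tau_r-\tau_{j_r}|>x\Big)\le Ce^{-cx}.$$

**Remark 2.** The error $O_P(1)$ is optimal. Even if $W$ is known, moving a low-rank change by one time point alters the law by a bounded Kullback–Leibler divergence.

**Remark 3 (computational cost).** The algorithm solves $N$ linear programs and a number of eigenvalue problems that does not grow with $T$. It runs in polynomial time, although the search over templates makes the constant very large.

**Corollary 1.** *Suppose H1–H4 hold and each $S_j$ is a multiple of $I_p$, possibly zero. If the data are first multiplied by a uniformly random orthogonal matrix, Theorem 2 holds for every deterministic $W$. Thus Definition 1 is the exact minimax criterion over orientations.*

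Indeed, the rotated data follow (1), and the lower bound of Theorem 1(b) passes from the average over $W$ to the worst $W$.

## 4 Explicit Forms of the Threshold

**Proposition 1.** *Suppose H1 and H2 hold.*

*(a) Let $S_j\equiv S$, and consider a component $\theta_juv'$ with $u\perp v$. Put*
$$\Gamma_S=\sum_{h\ge0}S^hS'^h,\qquad \gamma_h=\langle S^{|h|}\Gamma_S\rangle,\qquad \Phi=\sum_{h\ge1}\gamma_hS^{h-1},\qquad \mu_r=\frac1p\sum_j(\tau_j-\tau_{j-1})\theta_j^r,$$
$$\psi_1=\mu_4\sum_{h\in\mathbb Z}\gamma_h^2,\qquad \psi_2=\mu_2^2\langle\Gamma_S^2\rangle,\qquad \psi_3=2\mu_3^2\langle\Phi\Phi'\rangle .$$
*Its index is $\tfrac12\{\psi_1+(\psi_1^2+4\psi_2+4\psi_3)^{1/2}\}+o(1)$. The threshold is therefore*
$$\Psi:=\psi_1+\psi_2+\psi_3=1 .$$

*(b) Let $S_j\equiv0$. Let $\Delta_{j,h}$ be the lag-$h$ autocovariance of the stationary VAR with transition matrix $B_j^l$ and unit noise, minus $I$ when $h=0$. Then $\Lambda_l$ is, up to $o(1)$, the largest eigenvalue of the following map on symmetric matrices:*
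$$y\mapsto\sum_j\frac{\tau_j-\tau_{j-1}}p\sum_{h\in\mathbb Z}\Delta_{j,h}\,y\,\Delta_{j,h}' .$$

**Remark 4 (jump size does not decide).** In (a), take $S=0$, $T=2p$ and one change at $T/2$. A change of $\theta$ from $0$ to $0.8$ gives $\Psi\approx0.82$ and is invisible. A change from $0.79$ to $0.8$ gives $\Psi\approx2.40$ and is located with bounded error. No condition on $\Delta_Tv^2/p$ can therefore be sharp.

**Remark 5 (the sparse part helps).** Since $\Gamma_S\succeq I$, every nonzero $S$ increases $\Psi$. With $S=I/2$, the invisible change of Remark 4 becomes visible.

**Remark 6 (all lags matter).** By (b), a component $\theta uu'$ that is present at $n_0$ time points has index
$$\frac{n_0}p\cdot\frac{\theta^2(2-\theta^2)(1+\theta^2)}{(1-\theta^2)^3}+o(1).$$
For $\theta=1/2$ the threshold is $n_0/p=27/35$. The lag-zero term alone, which is the classical criterion for principal components, would require $n_0/p>9$.

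## 5 Concluding Remarks

In model (1), a change in the low-rank part can be found exactly when it affects a supercritical component, and it can then be dated to within a bounded number of observations. Consistent estimation of the low-rank part is not needed. The results assume bounded rank, segments of length proportional to $T$, and Gaussian noise with known scalar covariance. The critical case, unknown noise covariances, and a practical replacement for the search over templates are not treated here.

## Appendix A. Properties of the VAR Processes

Call a sequence of transition matrices *stable* if its array $F$ satisfies $\|F_{ts}\|\le C\rho^{t-s}$. Whp, every sequence formed from the matrices in H2 with boundedly many switches is stable. Stability survives perturbations of norm $o(1)$. We work on this event throughout, and use four standard facts.

**(P1)** Given the frame, the data are centered Gaussian with covariance of norm at most $C$. Let $\Gamma_j=\sum_hA_j^hA_j'^h$, and let $\Sigma_j$ be the stationary covariance of $\mathbf x_t$ under $A_j$. Summing geometric series gives $I\preceq\Gamma_j\preceq CI$ and
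$$\|\operatorname{Cov}(\mathbf x_t)-\Sigma_j\|\le C\rho^{t-\tau_{j-1}}\ \text{ on segment }j,\qquad \|\Sigma_{j+1}-\Sigma_j\|_F\le C\|A_{j+1}-A_j\|_F .$$

**(P2)** For a centered Gaussian vector $g$ with covariance of norm at most $C$, the Hanson–Wright inequality reads
$$P(|g'Qg-\mathbb Eg'Qg|>u)\le2\exp\{-c\min(u^2/\|Q\|_F^2,\ u/\|Q\|)\}.$$
Net arguments give two consequences. The $p\times T$ data matrix has norm at most $C\sqrt p$ with probability at least $1-e^{-p}$. If block $b$ lies in segment $j$, then $|h'(\hat\Sigma_b-\Sigma_j)h|\le C\sqrt{r/n}+o_P(1)$ uniformly over unit vectors $h$ in any fixed subspace of dimension $r\le n$.

**(P3)** We may write $W=\tilde W(\tilde W'\tilde W)^{-1/2}$, where $\tilde W$ has independent $N(0,1/p)$ entries. Then $\|W-\tilde W\|_F=O_P(p^{-1/2})$, and whp all rows of $W$ have norm at most $C\sqrt{\log p/p}$. If a deterministic array satisfies $\|R_{ts}\|\le C\rho^{|t-s|}$, then P2 and a union bound give $\|(\tilde W'R_{ts}\tilde W)_{t,s}-I[R]\|=o_P(1)$. The same holds for $W$.

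**(P4)** Given the frame, boundedly many stretches of data that are separated by at least one block have a joint law within $o(1)$ of the product law in total variation. Indeed, given $X_t=x$, the vector $X_{t+h}$ is Gaussian with mean of norm at most $C\rho^h|x|$, and with a covariance $\succeq I$ that does not depend on $x$. The claim follows from the Markov property. We treat such stretches as independent.

Call a background and a profile *admissible* if the background is stable, $\|\mathbf B\|\le C$ and $\|E^{-1}\|\le C$. The pairs arising from (1) are admissible, also after the change points are moved or the profile is set to zero on boundedly many intervals. To see this, let $\mathbf W=I_T\otimes W$, and let $F^+$ be the array of the stable sequence $S_{(t)}+WB_{(t)}W'$. Since $F^+=F+F\mathbf W\mathbf B\mathbf W'F^+$,
$$(I-\mathbf B\mathbf W'F\mathbf W)^{-1}=I+\mathbf B\mathbf W'F^+\mathbf W .$$
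The right side is bounded. By P3, the matrix being inverted is $E+o_P(1)$, so $\|E^{-1}\|\le C$.

## Appendix B. Auxiliary Lemmas

Fix an admissible pair. Define the $kp\times2kT$ matrix $\mathcal Y$ by
$$\mathcal Y'v=p^{-1/2}\big((V'Z_t)_{t\le T},\ (B_{(t)}V'X_{t-1})_{t\le T}\big),\qquad v=\operatorname{vec}V,$$
and put
$$M=I_k+\frac1p\sum_tK_{tt},\qquad J=\begin{pmatrix}I&I\\I&0\end{pmatrix},\qquad \Xi=\begin{pmatrix}K&E^{-1}\\(E^{-1})'&0\end{pmatrix},$$
$$\mathcal H=\begin{pmatrix}M\otimes I_p&\mathcal Y\\\mathcal Y'&J\end{pmatrix},\qquad \mathcal P=M\otimes I_p-\mathcal YJ^{-1}\mathcal Y'.$$
The Schur complement $\mathcal P$ is the ideal version of (3):
$$v'\mathcal Pv=\operatorname{tr}(MV'V)+\frac1p\sum_t\big\{|B_{(t)}V'X_{t-1}|^2-2Z_t'VB_{(t)}V'X_{t-1}\big\}. \tag{5}$$

Let $\mathbb P_0$ be the law under which the transition matrices equal the background. For complex matrices $Y$ and $H$, define
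$$\mathcal C(Y)=\mathbb E_0\,\mathcal Y'Y\mathcal Y=\begin{pmatrix}Y[I]&Y[F']\mathbf B'\\\mathbf BY[F]&\mathbf BY[FF']\mathbf B'\end{pmatrix},\qquad \mathcal C^*(H)=\mathbb E_0\,\mathcal YH\mathcal Y',$$
$$\mathcal T(Y)=\mathcal C^*\big(\Xi\,\mathcal C(Y)\,\Xi\big).$$
These maps preserve positive semidefiniteness, and $\mathcal T$ is self-adjoint for the Frobenius inner product.

**Lemma 1.**

*(a) $\|\mathcal C(Y)\|\le Cp^{-1}\|Y\|_*$ and $\|\mathcal C^*(H)\|\le Cp^{-1}\|H\|_*$. In particular, both maps are bounded for the spectral norm and for the Frobenius norm.*

*(b) $\Xi^{-1}=J-\mathcal C(I)$ and $M\otimes I_p=I+\mathcal C^*(\Xi)$.*

*(c) $\mathcal T$ has rank at most $2k^2$. On real symmetric matrices, $\Lambda$ is its largest eigenvalue and its norm. The index of a block diagonal profile is the largest index of its blocks.*

*(d) Setting the profile to zero after some time preserves admissibility and does not increase $\Lambda$.*

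*(e) If two admissible pairs differ only in the profile, at $r$ time points, their indices differ by at most $Cr/p$. Replacing the background by a stable one within bounded Frobenius distance at each time preserves admissibility and changes $\Lambda$ by $O(p^{-1/2})$.*

*Proof.* (a) We have $|\langle Y_{ab}R'\rangle|\le p^{-1}\|Y\|_*\|R\|$, and the blocks of $F$ and $FF'$ decay geometrically. This gives the first bound. The second follows by duality.

(b) The first identity follows by multiplication, since
$$J-\mathcal C(I)=\begin{pmatrix}0&E'\\E&-EKE'\end{pmatrix}.$$
Because $y_1$ is strictly lower triangular, for symmetric $Y$ we have
$$\operatorname{tr}\{Y\mathcal C^*(\Xi)\}=\operatorname{tr}(Ky_0)+2\operatorname{tr}y_1=p^{-1}\sum_t\operatorname{tr}\{Y(K_{tt}\otimes I_p)\}.$$
This is the second identity.

(c) For symmetric $Y$, the matrix $\Xi\,\mathcal C(Y)$ is similar to
$$\begin{pmatrix}K&I\\I&0\end{pmatrix}\begin{pmatrix}y_0&y_1'\\y_1&y_2\end{pmatrix}. \tag{6}$$
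Squaring and using $\operatorname{tr}y_1^2=0$ gives $\operatorname{tr}\{Y\mathcal T(Y)\}=q(Y)$. Splitting $Y$ into its positive and negative parts shows that $|q(Y)|\le q(|Y|)$. Hence $\Lambda$ is the norm, and the maximum in (2) is attained at some $Y\succeq0$.

If $Y[I_p]=0$, then $\Xi\,\mathcal C(Y)$ is block upper triangular. Its first diagonal block is strictly lower triangular and its second is strictly upper triangular. The bilinear form $\operatorname{tr}\{\tilde Y\mathcal T(Y)\}$ therefore vanishes on a subspace of codimension $k^2$, which bounds the rank by $2k^2$.

Finally, positivity gives $\Lambda=\lim_r\|\mathcal T^r(I)\|^{1/r}$. For a block diagonal profile, $\mathcal T$ acts on block diagonal matrices block by block.

(d) The truncation sets the later rows of $D$ to zero and leaves the others unchanged. It replaces $E^{-1}$ by the direct sum of a principal submatrix and an identity. For $Y\succeq0$, the second factor in (6) is the covariance of some centered vector $((\phi_t)_t,(\chi_t)_t)$. With $\bar y=Y[I_p]$, expansion gives
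$$q(Y)=\sum_t\Big\{\operatorname{tr}(K_{tt}\bar yK_{tt}\bar y)+2\,\mathbb E\Big|\bar y^{1/2}\Big(\chi_t+\sum_{s<t}K_{ts}\phi_s\Big)\Big|^2\Big\}.$$
The truncation deletes the later terms, which are nonnegative.

(e) Let $\|Y\|_F=1$, so that $\|\Xi\,\mathcal C(Y)\|\le Cp^{-1/2}$. In the first case $\mathbf B$, $E^{-1}$, $K$ and hence $\Xi\,\mathcal C(Y)$ change by matrices of rank $O(r)$. So $q(Y)$ changes by $O(r/p)$.

In the second case, block $(t,s)$ of $F$ and of $FF'$ changes by at most $C\rho^{|t-s|}$ in Frobenius norm. Thus $\mathcal C(Y)$ changes by at most $Cp^{-1}\|Y\|_F$ in spectral norm, for every $Y$. Consequently $E$, $\Xi$ and $\mathcal T$ change by $O(p^{-1/2})$. ∎

**Results from free probability.** Let $\mathcal H=H_0+\sum_ig_iH_i$ be a symmetric Gaussian matrix of order $n_{\mathcal H}$, with independent standard normal $g_i$. Put $\mathcal S(R)=\sum_iH_iRH_i$ and $\sigma^2=\|\mathcal S(I)\|$. Let $\upsilon^2$ be the norm of the covariance matrix of its entries.

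Its free model is $\mathcal H_{\rm free}=H_0\otimes1+\mathbf l+\mathbf l^\dagger$, where $\mathbf l=\sum_iH_i\otimes l_i$ and the $l_i$ are the creation operators on full Fock space. Thus $l_i^\dagger l_j=\delta_{ij}$, and $l_i^\dagger$ annihilates the vacuum. For a matrix $\mathbf z$ with $\operatorname{Im}\mathbf z\succ0$, let $G(\mathbf z)$ be the vacuum expectation of $(\mathcal H_{\rm free}-\mathbf z)^{-1}$. We use three published results.

* **(F1)** With probability at least $1-e^{-u^2}$, every eigenvalue of $\mathcal H$ lies within $C\{(\upsilon\sigma)^{1/2}(\log n_{\mathcal H})^{3/4}+\upsilon u\}$ of the spectrum of $\mathcal H_{\rm free}$ (Bandeira et al., 2023, Theorem 2.1).
* **(F2)** $\|\mathbb E(\mathcal H-\mathbf z)^{-1}-G(\mathbf z)\|\le\upsilon^2\sigma^2\|(\operatorname{Im}\mathbf z)^{-5}\|$ (ibid., Theorem 2.8).
* **(F3)** $G(\mathbf z)^{-1}=H_0-\mathbf z-\mathcal S(G(\mathbf z))$ (Haagerup and Thorbjørnsen, 2005).

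Under $\mathbb P_0$, our $\mathcal H$ is Gaussian with $\sigma\le C$ and $\upsilon\le Cp^{-1/2}$, and
$$\mathcal S(\operatorname{diag}(Y,H))=\operatorname{diag}(\mathcal C^*(H),\mathcal C(Y)).$$
Let $Q$ be deterministic with $\|Q\|\le1$, and let $\operatorname{Im}\mathbf z$ be bounded below by a fixed positive constant. Then $p^{-1}\operatorname{tr}Q(\mathcal H-\mathbf z)^{-1}$ is an $O(1/p)$-Lipschitz function of the noise. By Gaussian concentration and F2, for large $p$,
$$\mathbb P_0\Big(\big|p^{-1}\operatorname{tr}Q\{(\mathcal H-\mathbf z)^{-1}-G(\mathbf z)\}\big|>p^{-1/2}\Big)\le p^{-2}. \tag{7}$$

**Lemma 2.** *Suppose $\Lambda\le1-\delta/2$. There are $c,C$ such that, for every fixed $\varepsilon_0>0$ and large $p$, with $\mathbb P_0$-probability at least $1-Cp^{-2}$,*
$$cI\preceq\mathcal P\preceq CI,\qquad \|\mathcal P^{-1}[I_p]-I_k\|\le\varepsilon_0. \tag{8}$$

*Proof.* Let $G_0=\operatorname{diag}(I,\Xi)$. Lemma 1(b) says that $H_0=G_0^{-1}+\mathcal S(G_0)$. For $s\in[0,1]$, put
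$$\mathcal H_s=G_0^{-1}+s^2\mathcal S(G_0)+s(\mathcal H-H_0),$$
so that $\mathcal H_1=\mathcal H$. Since $\mathbf l^\dagger R\,\mathbf l=\mathcal S(R)$, the free model of $\mathcal H_s$ equals
$$(1+sG_0\mathbf l)^\dagger\,G_0^{-1}\,(1+sG_0\mathbf l). \tag{9}$$
Moreover, $\|(G_0\mathbf l)^r\|^2=\|\mathcal R^r(I)\|$, where
$$\mathcal R(\operatorname{diag}(Y,H))=\operatorname{diag}(\mathcal C^*(\Xi H\Xi),\mathcal C(Y)).$$
Each block of $\mathcal R^{r-1}(I)$ arises from an identity matrix through at least $(r-3)/2$ applications of $\mathcal T$ and at most two other bounded maps. Its Frobenius norm is thus at most $C\sqrt p\,(1-\delta/2)^{r/2}$. Lemma 1(a) then gives $\|\mathcal R^r(I)\|\le C(1-\delta/2)^{r/2}$. By the Neumann series, (9) has an inverse of norm at most $C$, uniformly in $s$.

Apply F1 on a fixed fine grid of values of $s$, and interpolate using $\|\mathcal Y\|\le C$. With probability at least $1-Cp^{-2}$, we get $\|\mathcal H_s^{-1}\|\le C$ for all $s\in[0,1]$. Hence $\mathcal H$ has as many negative eigenvalues as $G_0^{-1}$.

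The matrices $\Xi$ and $J$ are invertible and have a zero diagonal block of half their order, so each has exactly $kT$ negative eigenvalues. Since $\mathcal H$ is congruent to $\operatorname{diag}(\mathcal P,J)$, it follows that $\mathcal P\succ0$. As $\mathcal P^{-1}$ is the upper left block of $\mathcal H^{-1}$, the first part of (8) follows.

Finally, $(1+\mathbf l^\dagger G_0)^{-1}$ fixes vacuum vectors. By (9), the vacuum expectation of $\mathcal H_{\rm free}^{-1}$ is $G_0$. Therefore $\|G(i\kappa I)-G_0\|\le C\kappa$, and also $\|(\mathcal H-i\kappa)^{-1}-\mathcal H^{-1}\|\le C\kappa$. The second part of (8) follows from (7) with a small fixed $\kappa$. ∎

**Lemma 3.** *Let $\mathcal P$ be any symmetric matrix satisfying (8), with $\varepsilon_0$ small enough. Let $\mathcal U\subset\mathbb R^p$ have bounded codimension. Let $\pi$ be the law on orthonormal $k$-frames $V$ in $\mathcal U$ with density proportional to $\exp(-\frac p2v'\mathcal Pv)$. If $|x|\le C\sqrt p$ and $\|B\|\le C$, then*
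$$\mathrm{KL}\Big(\int N(VBV'x,I)\,\pi(dV)\ \Big\|\ N(0,I)\Big)\le C/p .$$

*Proof.* We first show that
$$\mathbb E_\pi e^{a'v}\le Ce^{C|a|^2/p}\qquad\text{for all }a. \tag{10}$$
Compress $\mathcal P$ to $\mathbb R^k\otimes\mathcal U$. This preserves the eigenvalue bounds and changes the inverse by a matrix of bounded rank and norm. The function
$$H\mapsto\operatorname{tr}H-p^{-1}\log\det(\mathcal P+H\otimes I)$$
is uniformly strongly convex on a fixed small ball of symmetric $k\times k$ matrices. Its gradient at $0$ is $O(\varepsilon_0+1/p)$, so it has an interior minimizer $H$. The matrix $\Omega=(\mathcal P+H\otimes I)^{-1}$ satisfies $cI\preceq\Omega\preceq CI$ and $\Omega[I]=I_k$.

On frames, $v'(H\otimes I)v$ is constant. Hence $\pi$ is the law $N(0,\Omega/p)$ conditioned on $V'V=I$. Completing the square gives
$$\mathbb E_\pi e^{a'v}=e^{a'\Omega a/2p}f_a/f_0,$$
where $f_a$ is the density at $0$ of $\sqrt p\,(V'V-I)$ when $v\sim N(\Omega a/p,\Omega/p)$.

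For a symmetric $\Theta$, let $\lambda_i$ be the eigenvalues of $\Omega^{1/2}(\Theta\otimes I)\Omega^{1/2}$. At least $p/2$ of them have modulus at least $c\|\Theta\|$. For every $a$, the characteristic function of $\sqrt p\,(V'V-I)$ at $\Theta$ has modulus at most
$$\prod_i(1+4\lambda_i^2/p)^{-1/4}\le(1+c\|\Theta\|^2/p)^{-p/8}.$$
This bound decreases in $p$ and is integrable for large $p$, so $f_a\le C$. For $a=0$ the variable is centered, and its characteristic function is $\exp\{-p^{-1}\sum_i\lambda_i^2+O(\|\Theta\|^3p^{-1/2})\}$. Fourier inversion and dominated convergence give $f_0\ge c$. This proves (10).

Let $V,\bar V$ be independent with law $\pi$, and put $\mu=VBV'x$ and $\bar\mu=\bar VB\bar V'x$. By (10), the variables $|V'x|$, $\sqrt p\,\|V'\bar V\|_F$ and $\sqrt p\,|V'a|$, for unit $a$, have bounded exponential moments of every fixed order.

By convexity of the divergence, the event $|V'x|>p^{1/4}$ contributes at most $Cpe^{-p^{1/4}}$. Conditioning on its complement at most doubles expectations under $\pi$. After this conditioning, the divergence is at most the $\chi^2$-divergence, which is
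$$\mathbb Ee^{\mu'\bar\mu}-1\le|\mathbb E\mu|^2+\mathbb E\big[(\mu'\bar\mu)^2e^{|\mu'\bar\mu|}\big].$$
For unit $a$ we have $|\mathbb Ea'\mu|\le C\,\mathbb E|V'a||V'x|\le Cp^{-1/2}$, so the first term is at most $C/p$. Also
$$|\mu'\bar\mu|\le C|V'x||\bar V'x|\,\|V'\bar V\|_F\le C\sqrt p\,\|V'\bar V\|_F .$$
Use the first bound in the square and the second in the exponent. Hölder's inequality then bounds the second term by $C/p$. ∎

The next two lemmas concern an *auxiliary model*. Let $\mathcal J$ be a union of at most $2m+3$ intervals. The background is the sparse part of (1). The profile is that of (1) on $\mathcal J$ and is zero elsewhere. The data have transition matrices $S_{(t)}+\tilde WB_{(t)}\tilde W'$, with $\tilde W$ as in P3. Put $w=\operatorname{vec}\tilde W$.

**Lemma 4.** *In the auxiliary model, let $Q$ be any complex matrix that is a function of the data, with $\|Q\|\le C$. Then*
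$$w'Q\mathcal Pw=p^{-1}\operatorname{tr}Q+o_P(1).$$

*Proof.* We may take $Q$ real. The posterior density of $w$ is proportional to $e^{-pU}$, where
$$U(w)=\frac12|w|^2+\frac1{2p}\sum_t|Z_t-\tilde Wf_t|^2,\qquad f_t=B_{(t)}\tilde W'X_{t-1}.$$
Two integrations by parts give the second-order Stein identity
$$\mathbb E\big[(p\,w'Q\nabla U-\operatorname{tr}Q)^2\mid X\big]=\mathbb E\big[p\,w'Q(\nabla^2U)Q'w\mid X\big]+\operatorname{tr}Q^2 .$$
On the event that the data matrix has norm at most $C\sqrt p$, we have $\|\nabla^2U\|\le C(1+|w|^2)$. The expectation of the right side over this event is therefore $O(p)$. Hence $w'Q\nabla U=p^{-1}\operatorname{tr}Q+o_P(1)$.

It remains to show that $|\nabla U-\mathcal Pw|=o_P(1)$. Differentiating $U$ and (5) gives, in matrix form,
$$\nabla U-\mathcal Pw=\tilde W\Big(I+\frac1p\sum_tf_tf_t'-M\Big)+\frac1p\sum_tX_{t-1}f_t'(\tilde W'\tilde W-I)B_{(t)} .$$
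The second term is $o_P(1)$, because $\sum_t|f_t|^2\le Cp$ whp and $\tilde W'\tilde W\to I$. For the first, put $\tilde{\mathbf W}=I_T\otimes\tilde W$ and solve the recursion:
$$f=(I-\mathbf B\tilde{\mathbf W}'F\tilde{\mathbf W})^{-1}\mathbf B\tilde{\mathbf W}'F\epsilon .$$
By P3, the conditional covariance of $f$ is $K+o_P(1)$ in spectral norm. By P2, $p^{-1}\sum_tf_tf_t'=M-I+o_P(1)$. ∎

By (5), $\mathcal P$ is block diagonal with one block $\mathcal P_l$ per component. Let $w_l=\operatorname{vec}\tilde W^l$.

**Lemma 5.** *In the auxiliary model, suppose component $l$ has index at least $1+\delta/2$. There is $c_0=c_0(\delta,k)>0$ such that, for every fixed $\eta>0$, whp:*

*(a) $\mathcal P$ has at most $2k\eta p$ eigenvalues in $(-\infty,\eta]$;*

*(b) $w_l'\,\mathbf 1\{|\mathcal P_l|\le\eta\}\,w_l\ge c_0$.*

*Proof.* For (a), apply Lemma 4 with $Q=\mathbf 1\{\mathcal P\le\eta\}$, and use $|w|^2\to k$.

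For (b), all objects refer to component $l$, and we drop the subscript. Fix $\kappa\in(0,1)$ and let $\mathbf z=i\operatorname{diag}(\kappa I,\kappa^3I)$. Conjugation by $\operatorname{diag}(I,-I)$ only changes the sign of $\mathbf l$, so $G(\mathbf z)=\operatorname{diag}(G_1,G_2)$. By F3 and Lemma 1(b),
$$G_1^{-1}=I-i\kappa-\mathcal C^*(G_2-\Xi),\qquad G_2^{-1}=\Xi^{-1}-i\kappa^3-\mathcal C(G_1-I). \tag{11}$$

*Step 1: the number $u=p^{-1}\|G_1-I\|_*+\kappa$ is at least $c_1=c_1(\delta,k)>0$.* Suppose $u$ is small. By Lemma 1(a), the second equation in (11) gives $\|G_2-\Xi\|\le Cu$. The first then gives $\|G_1-I\|\le Cu$. So the positive map
$$\tilde{\mathcal T}(Y)=G_1\,\mathcal C^*\big(G_2\,\mathcal C(Y)\,G_2^\dagger\big)\,G_1^\dagger$$
is within $Cu$ of $\mathcal T$, as an operator for the Frobenius norm. Taking imaginary parts in (11),
$$\operatorname{Im}G_1=G_1\{\kappa+\mathcal C^*(\operatorname{Im}G_2)\}G_1^\dagger,\qquad \operatorname{Im}G_2=G_2\{\kappa^3+\mathcal C(\operatorname{Im}G_1)\}G_2^\dagger .$$
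Hence $\tilde{\mathcal T}(\operatorname{Im}G_1)\preceq\operatorname{Im}G_1$. Since $\operatorname{Im}G_1\succ0$, the powers of $\tilde{\mathcal T}$ are bounded, and its spectral radius is at most $1$.

On the other hand, $\mathcal T$ is self-adjoint with at most $2k^2+1$ distinct eigenvalues. Along the segment from $\mathcal T$ to $\tilde{\mathcal T}$, the eigenvalues move continuously within discs of radius $Cu$ around these points. Thus $\tilde{\mathcal T}$ has an eigenvalue within $2(2k^2+1)Cu$ of $\Lambda\ge1+\delta/2$. This forces $u\ge c_1$.

*Step 2: comparison with the data.* Let $\mathcal Y^0$ and $\mathcal P^0$ be computed from the background process $X^0$ driven by the same noise. We have $Z_t-\epsilon_t=\tilde Wf_t$ and $(X_{t-1}-X^0_{t-1})_t=F(Z-\epsilon)$. So whp $\|\mathcal Y-\mathcal Y^0\|_F\le C$ and $\|\mathcal P-\mathcal P^0\|_F\le C$.

For the background process, the upper left block of $(\mathcal H-\mathbf z)^{-1}$ is
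$$\{M\otimes I-i\kappa-\mathcal Y^0(J-i\kappa^3)^{-1}\mathcal Y^{0\prime}\}^{-1}.$$
Both this matrix and $(\mathcal P^0-i\kappa)^{-1}$ have norm at most $1/\kappa$, so they differ by at most $C\kappa$.

Choose a deterministic unitary $Q$ with $\operatorname{tr}Q(G_1-I)=\|G_1-I\|_*$. By (7), the last two comparisons, and Lemma 4,
$$\begin{aligned}p^{-1}\operatorname{tr}QG_1&=p^{-1}\operatorname{tr}Q(\mathcal P-i\kappa)^{-1}+O(\kappa)+o_P(1)\\&=w'Qw+i\kappa\,w'Q(\mathcal P-i\kappa)^{-1}w+O(\kappa)+o_P(1).\end{aligned}$$
Since $w'Qw=p^{-1}\operatorname{tr}Q+o_P(1)$, Step 1 yields
$$c_1\le C\kappa\,|(\mathcal P-i\kappa)^{-1}w|+C\kappa+o_P(1).$$
By the spectral theorem,
$$\kappa^2|(\mathcal P-i\kappa)^{-1}w|^2\le w'\mathbf 1\{|\mathcal P|\le\eta\}w+|w|^2\kappa^2/\eta^2 .$$
Taking $\kappa$ small in terms of $c_1$ and $\eta$ proves (b). ∎

**Lemma 6.** *Under H1, H2 and H4, if block $b$ lies in segment $j$, then $\|\hat S_b-S_j\|=o_P(1)$.*

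*Proof.* Let $\lambda=p^{-1/2}\log p$ and $s=p^{1/4}$. We have
$$\hat R_b-S_j\hat\Gamma_b=L_j\hat\Gamma_b+n^{-1}\sum_{t\in\mathcal I_b}\epsilon_tX_{t-1}'.$$
By P2 and P3, whp $S_j$ is feasible and $\|\hat\Gamma_b-\Gamma_j\|_\infty\le\lambda$. The program separates over rows. The error $e$ in any row satisfies $\|e\|_1\le2\sqrt s\,|e|$ and
$$|e|^2-\lambda\|e\|_1^2\le e'\hat\Gamma_be\le2\lambda\|e\|_1 .$$
Hence $|e|\le8\sqrt s\,\lambda=o(p^{-1/3})$. After thresholding, $\hat S_b-S_j$ vanishes off the support of $S_j$ and has entries of magnitude at most $2p^{-1/3}$. Its absolute row and column sums, and thus its spectral norm, are at most $2p^{-1/12}$. ∎

## Appendix C. Proofs of Main Theorems

### Proof of Theorem 1

Let $W^+$ and $W^-$ be the frames of the supercritical and subcritical components. Condition on a value of $W^+$ for which the transition matrices of $\mathbb P^\circ$ satisfy the bound in H2. Then $W^-$ is uniform in $\mathcal U=(W^+)^\perp$.

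Take these transition matrices as the background, so that $\mathbb P_0=\mathbb P^\circ(\cdot\mid W^+)$. Take the direct sum of the subcritical blocks as the profile. By Lemma 1(c) and (e), this pair is admissible with index at most $1-\delta/2$. By Lemma 1(d), the same holds for the profile truncated after any time $t$.

Let $\mathcal P_t$ be the matrix (5) for that truncated profile. It is measurable with respect to $\mathcal F_t=\sigma(X_1,\dots,X_t)$. By (5), the posterior of $W^-$ given $\mathcal F_t$ has density proportional to $\exp(-\frac p2v'\mathcal P_tv)$.

Let $\varsigma$ be the first $t<T$ at which $\mathcal P_t$ violates (8) or $|X_t|>C\sqrt p$. Put $\varsigma=T$ if there is none. By Lemma 2, P2 and a union bound,
$$\mathbb P_0(\varsigma<T)\le C/p .$$

On $\{t<\varsigma\}$, Lemma 3 shows that the conditional laws of $X_{t+1}$ given $\mathcal F_t$ under the two models have divergence at most $C/p$. By the chain rule, the two laws restricted to $\mathcal F_\varsigma$ have divergence at most $CT/p\le C$.

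For any event $\mathcal A$, the event $\mathcal A\cup\{\varsigma<T\}$ belongs to $\mathcal F_\varsigma$. The data processing inequality gives
$$\mathbb P(\mathcal A\mid W^+)\,\log\frac1{\mathbb P^\circ(\mathcal A\mid W^+)+C/p}\le C .$$
If $\mathbb P^\circ(\mathcal A)\to0$, the logarithm tends to infinity in probability, and so $\mathbb P(\mathcal A)\to0$. This proves contiguity and (a), also for events that depend on $W^+$.

For (b), moving an invisible $\tau_j$ does not alter $\mathbb P^\circ$. By Lemma 1(e), moving it by at most $cT$ keeps the subcritical indices below $1-3\delta/4$ if $c$ is small. The argument above therefore applies along any sequence of such locations. Since
$$\sum_\tau\mathbb P^\circ(|\hat\tau-\tau|\le r_T)\le2r_T+1=o(T),$$
there is a sequence of locations along which the summand tends to zero. Contiguity along this sequence proves (b). ∎

### Proof of Theorem 2

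We choose $\bar r$ and $d$ large, then $N$ large, and then $\zeta$, $\varepsilon$ and $\nu$ small, in this order. The numbers of windows and seeds are then bounded. We take $N$ large enough that any nine consecutive blocks contain at most one change point.

**Part 1: every retained candidate is accurate.** Fix $i$ and condition on $W$ and $\hat h$. By P4, we may treat the window as independent of $\hat h$. On segment $j$, put $\xi_t^\circ=\hat h'\Sigma_j\hat h$ and $e_t=\xi_t-\xi_t^\circ$.

By P1, $\sum_t|\mathbb Ee_t|\le C$. By P2, the partial sums of the $e_t$ are uniformly $o_P(n)$, and over any interval of length $r$,
$$\mathbb P\Big(\Big|\sum e_t\Big|>\zeta r/12\Big)\le Ce^{-cr}. \tag{12}$$
If the window contains no change, whp no candidate is retained.

Otherwise, let $\tau_j$ split the window into $n_1$ and $n_2$ points. The CUSUM of $\xi_t^\circ$ is a tent with its apex at $\tau_j$ and height
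$$|\hat h'(\Sigma_{j+1}-\Sigma_j)\hat h|\,\frac{n_1n_2}{3n}. \tag{13}$$
If a candidate $\hat\tau$ is retained, whp this height is at least $\zeta n/2$. Both slopes then have magnitude at least $\zeta/6$, and $\mathrm{CS}(\hat\tau)$ and $\mathrm{CS}(\tau_j)$ have the sign of the tent. Therefore
$$0\le|\mathrm{CS}(\hat\tau)|-|\mathrm{CS}(\tau_j)|\le-\{\zeta/6-o_P(1)\}\,|\hat\tau-\tau_j|+\Big|\sum e_t\Big|,$$
where the sum runs between $\hat\tau$ and $\tau_j$. Summing (12) over $r>x$ shows that a candidate with $|\hat\tau-\tau_j|>x$ is retained with probability at most $Ce^{-cx}+o(1)$.

**Part 2: a sufficient condition for retention.** Let $\tau_j\in\mathcal I_i$ be visible, and put $\Delta=\Sigma_{j+1}-\Sigma_j$. We will show that whp some seed gives a unit vector
$$h\in\mathcal V\times\mathcal V\qquad\text{with}\qquad h'\Delta h\ge3\zeta. \tag{14}$$

This suffices. Each space $\mathcal V\times\mathcal V$ has dimension at most $2k(5N+1)^d\varepsilon p$ and, by P4, is independent of blocks $i\pm3$. For small $\varepsilon$, P2 shows that the criterion of Step 2 is uniformly within $\zeta/2$ of $|h'\Delta h|$. Hence $|\hat h'\Delta\hat h|\ge2\zeta$. Since $n_1n_2\ge2n^2$, the height (13) is at least $4\zeta n/3$, and whp the candidate is retained.

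To find $h$, we use the following identity. For $a\in\mathbb R^p$ and $h(a)=(a',-a'A_j)'$,
$$h(a)'\Delta\,h(a)=a'(A_{j+1}-A_j)\Gamma_{j+1}(A_{j+1}-A_j)'a\ge|(A_{j+1}-A_j)'a|^2. \tag{15}$$

If $S_{j+1}\ne S_j$, let $a$ be the coordinate vector of a row given by H4. By P3, the right side of (15) is at least $\delta^2-o_P(1)$. By P3 and Lemma 6, $A_j'a=\hat S_b'a+o_P(1)$ for a training block $b$ in segment $j$. Since $a$ lies in a coordinate seed, (14) follows.

From now on suppose $S_{j+1}=S_j$, and let $l$ be the supercritical component in (4).

**Part 3: one seed is informative.** In each segment, reserve a run of $2d+1$ consecutive training blocks. The $d$ blocks in even positions of a run are called *spare*. Let $\mathcal J$ be the union of the unreserved training blocks that lie inside a single segment.

The set $\mathcal J$ consists of at most $2m+3$ intervals and omits at most $CdT/N$ time points. By Lemma 1(e), component $l$ has index at least $1+\delta/2$ in the auxiliary model for $\mathcal J$, once $N/d$ is large.

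Generate the auxiliary data $\tilde X$, with transition matrices $\tilde A_{(t)}$, from the same noise as $X$. Then
$$X_t-\tilde X_t=A_{(t)}(X_{t-1}-\tilde X_{t-1})+(A_{(t)}-\tilde A_{(t)})\tilde X_{t-1}.$$
Given the frame, the last term has $L^2$ norm at most $C\|A_{(t)}-\tilde A_{(t)}\|_F$. This is $O_P(p^{-1/2})$ on $\mathcal J$ and bounded elsewhere. By stability,
$$\sum_{t\in\mathcal J}\big(|X_t-\tilde X_t|^2+|X_{t-1}-\tilde X_{t-1}|^2\big)=O_P(1).$$

Take the template that is zero off $\mathcal J$ and is within $\nu$ of the auxiliary profile and of its matrix $M$. By the last display and Lemma 6, the matrices (3) and (5) satisfy
$$\|\hat{\mathcal P}-\mathcal P\|\le C\nu+o_P(1).$$

Let $\eta_1=\varepsilon/(3k)$. Choose $\eta$ much smaller than $c_0\eta_1$, and then $\nu$ so small that whp $\|\hat{\mathcal P}-\mathcal P\|\le\eta$. By Lemma 5(a) at level $\eta_1$, all eigenvalues of $\hat{\mathcal P}$ other than the $\lfloor\varepsilon p\rfloor$ smallest exceed $\eta_1-\eta$.

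Put $w^\circ=\mathbf 1\{|\mathcal P_l|\le\eta\}w_l$, padded with zeros. Then $|\hat{\mathcal P}w^\circ|\le2\eta|w^\circ|$. So $w^\circ$ is within $2\eta|w^\circ|/(\eta_1-\eta)$ of its projection on the eigenspace used in Step 1. By Lemma 5(b), this projection has inner product at least $c_0/2$ with $w_l$.

Taking one of its columns and using P3, we see that whp the seed contains a unit vector $a$ with
$$|W^{l\prime}a|\ge c_2,\qquad c_2=c_2(\delta,k)>0. \tag{16}$$
We let $a$ maximize the left side over the seed. It then depends only on $W$ and on the blocks in $\mathcal J$.

**Part 4: moving the seed to the change.** By (4) and (16), there is a product $\omega$ with $|(B_{j+1}^l-B_j^l)'\omega W^{l\prime}a|\ge\beta c_2$. Let $a^\star$ be the image of $a$ under the corresponding product of the matrices $L_s$ and $L_s'$. Since $W'W=I$ and the $B_s$ are block diagonal, (15) gives
$$h(a^\star)'\Delta\,h(a^\star)\ge\beta^2c_2^2 .$$

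Put $R_s=A_s\Gamma_s$, so that $A_s=R_s\Gamma_s^{-1}$ and $L_s=R_s\Gamma_s^{-1}-S_s$. As $I\preceq\Gamma_s\preceq CI$, the inverse can be approximated uniformly by a polynomial in $\Gamma_s$. We obtain a vector $\bar h$ with
$$\bar h'\Delta\bar h\ge\beta^2c_2^2/2,$$
whose two halves are polynomials in $\Gamma_s,R_s,R_s',S_s,S_s'$ ($s\le m+1$) applied to $a$. Their degrees and coefficients are bounded in terms of $(\delta,k,\beta)$ alone. We take $d$ to be this bound on the degree, which does not depend on $N$.

In each monomial, replace the $r$-th factor $O_r$ by its estimate $\hat O_r$ from the $r$-th spare block of the relevant segment. This produces $\tilde h\in\mathcal V\times\mathcal V$. By P2 and Lemma 6, whp $|\tilde h|\le C_N$, where $C_N$ depends only on $N$ and $(\delta,k,\beta)$.

Let $g$ be any unit vector that depends only on $W$. By telescoping, $g'(\tilde h-\bar h)$ is a bounded combination of terms
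$$g_1'\hat O_1\cdots\hat O_{r-1}(\hat O_r-O_r)O_{r+1}\cdots O_{r'}\,a,$$
where $g_1$ is one half of $g$. The vectors on both sides of $\hat O_r-O_r$ are bounded whp. By P4, they are independent of $\hat O_r$ given $W$. By P2, applied in a subspace of dimension two, and by Lemma 6, each term is $o_P(1)$. Thus $g'(\tilde h-\bar h)=o_P(1)$.

Since $S_{j+1}=S_j$, P1 gives $\|\Delta\|_F\le C$. Apply the last conclusion to the eigenvectors of the $r$ eigenvalues of $\Delta$ of largest modulus. The other eigenvalues have modulus at most $C/\sqrt r$. As $r$ is arbitrary, $|\Delta(\tilde h-\bar h)|=o_P(1)$.

Hence whp $\tilde h'\Delta\tilde h\ge\beta^2c_2^2/3$. Normalizing $\tilde h$ proves (14) for $\zeta\le\beta^2c_2^2/(9C_N^2)$.

**Part 5: the number of change points.** Part 1 also applies under $\mathbb P^\circ$. So, with $\mathbb P^\circ$-probability tending to one, no retained candidate lies within $n$ of an invisible change point. By Theorem 1, the same is true under $\mathbb P$.

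Together with Parts 1–4, this shows that whp every retained candidate lies within $n/2$ of a visible change point, and that each visible change point has such a candidate. The final scan keeps exactly one for each. The tail bound follows from Part 1. ∎

### Proof of Proposition 1

Let $\|Y\|_F=1$. Each time point contributes $O(1/p)$ to $q(Y)$, and all blocks decay geometrically. Replacing them by their stationary values within each segment therefore changes $q(Y)$ by $O(1/p)$.

(a) Here $B_{(t)}=\theta_{(t)}e_1e_2'$, so $\mathbf B\,I[F]\,\mathbf B=0$ and $D=\mathbf B$. Hence $K_{ts}=\theta_{(t)}\theta_{(s)}\langle(FF')_{ts}\rangle e_1e_1'$. Substitution in (2) gives
$$q(Y)=p\,\big\{\psi_1\langle Y_{11}\rangle^2+4\mu_3\langle Y_{11}\rangle\langle Y_{21}\Phi'\rangle+2\mu_2\langle Y_{11}\rangle\langle Y_{22}\Gamma_S\rangle\big\}+o(1).$$
Fix $x_1=\|Y_{11}\|_F$, $x_2=\|Y_{22}\|_F$ and $x_3=\sqrt2\,\|Y_{21}\|_F$. By the Cauchy–Schwarz inequality, the maximum of the main term is
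$$\psi_1x_1^2+2\sqrt{\psi_2}\,x_1x_2+2\sqrt{\psi_3}\,x_1x_3 .$$
Its maximum over $|x|=1$ is the larger root of $\Lambda^2-\psi_1\Lambda-\psi_2-\psi_3=0$. This root exceeds $1$ exactly when $\Psi>1$.

(b) Now $F$ is the time shift, and $q(Y)$ depends only on $\bar y=Y[I_p]$. We have $\|Y\|_F^2\ge p\|\bar y\|_F^2$, with equality at $Y=\bar y\otimes I_p$. With $D_1=E^{-1}-I$,
$$K=D_1D_1',\qquad y_1=D_1y_0,\qquad y_2=D_1y_0D_1' .$$
Therefore $q(Y)=\operatorname{tr}(\mathbf\Delta y_0\mathbf\Delta y_0)$, where $\mathbf\Delta=E^{-1}(E^{-1})'-I$. The matrix $E^{-1}(E^{-1})'$ is the covariance of the whole path of the VAR with transition matrices $B_{(t)}$ and unit noise. Replacing the blocks of $\mathbf\Delta$ by their stationary values $\Delta_{j,h}$ gives the result. ∎
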